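\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Hb}{\overline{\mathbb{H}}}
\begin{document}
\allowdisplaybreaks
\title[Estimation of expected eigenvalue distribution]{Estimation of expected eigenvalue distribution for i.i.d.~potentials with positive density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We estimate the expected eigenvalue distribution of $D-\Delta$, where $\Delta$ is the Laplacian of a graph with $n$ vertices and bounded degrees, and $D$ is diagonal with i.i.d.~entries. If the entries have a fixed strictly positive continuous density, however concentrated, then this distribution is determined up to $\delta$ in total variation by the principal submatrices on connected sets of $O(\log(1/\delta))$ vertices. If the density is also H\"older continuous, is efficiently computable and has a finite moment of positive order, then a deterministic algorithm finds such an estimate in time polynomial in $n$ and $1/\delta$. For example, this covers Bernoulli potentials perturbed by Gaussian noise of any fixed positive variance. The proof shows that the expected spectral measure stays bounded, uniformly in $n$, when the law of each entry is replaced by a nearby complex measure of mass one.
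\end{abstract}
\maketitle

Let $G$ be a graph with $n$ vertices and Laplacian $\Delta$, and let $D$ be a diagonal matrix whose entries are independent with law $\mu$. The expected eigenvalue distribution of the random Schr\"odinger operator $D-\Delta$ is the measure
\[\mathcal{N}_{G}(B)=\frac{1}{n}\,\mathbb{E}\,\#\{\text{eigenvalues of }D-\Delta\text{ in }B\}.\]
For an interval $B$, sampling gives $\mathcal{N}_{G}(B)$ up to $\delta$ at a cost polynomial in $n$ and $1/\delta$, but the answer is only probably correct. Boedihardjo \cite{Boedihardjo} raised the problem of asserting such estimates with certainty. When $\mu$ is uniform on $\{-\lambda,\lambda\}$, he did this for $\int h\,d\mathcal{N}_{G}$, where $h$ is analytic in a disc that contains the whole spectrum.

To look inside the spectrum one can use moments. If the degrees and the potential are bounded, then listing closed walks gives $k$ moments of $\mathcal{N}_{G}$ in time $ne^{O(k)}$. These determine $\mathcal{N}_{G}$ up to $O(1/k)$ in the Wasserstein distance, so the cost is exponential in $1/\delta$ (compare \cite{CKSV},\cite{Geisinger}). The Cauchy law is exactly solvable \cite{Lloyd}. For analytic or smooth densities, there are exponentially convergent approximations at large disorder \cite{CFS},\cite{KKN} and in the region of localization \cite{DKM}. The closest earlier result is due to Kaminaga \cite{Kaminaga}. For locally analytic densities and large disorder, it says that the densities of states of a regular graph and of the regular tree differ by an amount exponentially small in the girth.

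We show that on graphs of bounded degree, an exponentially convergent local formula for $\mathcal{N}_{G}$ holds whenever $\mu$ has a strictly positive continuous density (Theorem \ref{thm2}). The disorder may be arbitrarily weak, the density need not be differentiable anywhere, and the error is measured in total variation over the whole real line. A small singular part in $\mu$ is also allowed. Under mild extra assumptions on the density, we obtain a deterministic algorithm that finds $\mathcal{N}_{G}$ up to $\delta$ in time polynomial in $n$ and $1/\delta$ (Theorem \ref{thm3}). The exponent depends on $\mu$ and on the degree bound. In particular, the problem is solved for the Bernoulli potential plus any fixed amount of Gaussian noise. The unperturbed Bernoulli potential is not covered, and the local formula is false for it. (See Remark \ref{rem2}.)

We use the following notation. For a complex measure $\nu$, the \emph{mass} is $\int d\nu$ and $\|\nu\|$ is the total variation norm. If $\nu$ is a measure on $\mathbb{R}$, then $\|\nu\|_{\infty}$ is the $L^{\infty}$ norm of its density, or $\infty$ if it has none. Let $V$ be the vertex set of $G$. A Hermitian matrix $A$ indexed by $V$ is \emph{adapted} to $G$ if $|A_{xy}|\leq 1$ when $x,y$ are adjacent and $A_{xy}=0$ when $x,y$ are distinct and not adjacent. The diagonal is unrestricted, so $-\Delta$ is adapted. For $z\in\mathbb{C}^{V}$, let $D_{z}$ be the diagonal matrix with entries $z_{x}$.

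Given $d\in\mathbb{N}$, put
\[p=\frac{1}{512d^{4}}.\]
A probability measure $\mu$ on $\mathbb{R}$ is \emph{$d$-admissible} if $\mu\geq\rho(t)\,dt$ for some continuous $\rho:\mathbb{R}\to(0,\infty)$ with $\int\rho>1-p$. A law with a strictly positive continuous density is $d$-admissible for every $d$. All of our results come from the next theorem.

\begin{theorem}\label{thm1}
Let $\mu$ be $d$-admissible. There exists $c_{0}>0$, depending only on $d$ and $\mu$, with the following property. Let $A$ be adapted to a finite graph with vertex set $V$ and degrees at most $d$, and let $o\in V$. For $t\in\mathbb{R}^{V}$, let $\sigma_{t}$ be the spectral measure of $A+D_{t}$ at the basis vector $e_{o}$. For $x\in V$, let $\mu_{x}$ be a complex measure on $\mathbb{R}$ of mass $1$ with $\|\mu_{x}-\mu\|\leq c_{0}$. Then the complex measure
\[\sigma=\int_{\mathbb{R}^{V}}\sigma_{t}\prod_{x\in V}d\mu_{x}(t_{x})\]
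satisfies $\|\sigma\|\leq 4$. Moreover, $\|\sigma\|_{\infty}\leq 4\|\mu_{o}\|_{\infty}$.
\end{theorem}

\begin{remark}\label{rem1}
The triangle inequality gives only $\|\sigma\|\leq(1+c_{0})^{|V|}$. Theorem \ref{thm1} says that the expected spectral measure is a bounded analytic function of the single site laws, on a neighborhood whose size does not depend on the graph. This is analogous to the complete analyticity of Dobrushin and Shlosman \cite{DS}. By the Schwarz lemma, replacing $\mu$ by any probability measure $\mu'$ changes $\mathcal{N}_{G}$ by at most $5\|\mu'-\mu\|/c_{0}$ in total variation. For continuity with respect to the law in the weak topology, see \cite{HM}.

The proof uses the observation of Lloyd \cite{Lloyd} that a Cauchy potential acts as an absorbing one. We extract a small absorption $\kappa_{0}$ from $\mu$ at the price of signed errors of size $o(\kappa_{0})$. We surround the errors with shells of much stronger absorption, which gives a polymer system in the sense of \cite{GK}. An energy estimate then shows that the absorption outweighs the errors. The sum (\ref{eqPsi}) used in that estimate resembles the ansatz of Kirkwood and Thomas \cite{KT} for quantum spin systems.
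\end{remark}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\Hb=\{z\in\mathbb{C}:\im z\geq 0\}$. For $\im\zeta>0$ and $z\in\Hb^{V}$, put
\[H(z)=A+D_{z}+\zeta I,\qquad\psi(z)=H(z)^{-1}e_{o},\qquad F(z)=\psi(z)_{o}.\]
We have $\|\psi(z)\|\leq 1/\im\zeta$, and $F(t)=\int(u+\zeta)^{-1}\,d\sigma_{t}(u)$ for real $t$. For complex measures on $\Hb$, write $\nu\equiv\nu'$ if they give the same integral to every bounded continuous function on $\Hb$ that is holomorphic in the interior. When $F$ is integrated against a product measure, any factor may be replaced by an equivalent one.

We also use a standard count. In a graph with degrees at most $m$, a given vertex lies in at most $(4m)^{k-1}$ connected sets of size $k$. Indeed, there are at most $4^{k-1}$ rooted plane trees with $k$ vertices, and each has at most $m^{k-1}$ embeddings with a given root.

\medskip
\noindent\emph{Step 1: one vertex.} Choose a $C^{2}$ function $\rho_{0}$, supported in an interval $[-M,M]$, such that $0\leq\rho_{0}<\rho$ on $\mathbb{R}$ and $\int\rho_{0}=1-p$. For $0<s\leq 1$, let $P_{s}(t)=\frac{s}{\pi(t^{2}+s^{2})}$, let $\alpha_{s}$ be the image of $\rho_{0}(t)\,dt$ under $t\mapsto t+is$, and let
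\[r_{s}=\mu-(P_{s}*\rho_{0})(t)\,dt.\]
Then $r_{s}$ is a real measure of mass $p$, and $\mu\equiv\alpha_{s}+r_{s}$ by the Poisson formula. Let $q(s)$ be the mass of the negative part of $r_{s}$.

Since $P_{s}$ is even, $P_{s}(u)\leq s/(\pi u^{2})$, and
\[|\rho_{0}(t+u)+\rho_{0}(t-u)-2\rho_{0}(t)|\leq C\min(1,u^{2}),\]
we have $|P_{s}*\rho_{0}-\rho_{0}|\leq Cs$. For $|t|>M$, we also have $(P_{s}*\rho_{0})(t)\leq s/(|t|-M)^{2}$. So $|(P_{s}*\rho_{0})(t)-\rho_{0}(t)|\leq C's/(1+t^{2})$ for all $t$, where $C'$ depends only on $\rho_{0}$. Since $\rho-\rho_{0}>0$ everywhere, dominated convergence gives
\begin{equation}\label{eqq}
\frac{q(s)}{s}\leq\int_{\mathbb{R}}\left(\frac{C'}{1+t^{2}}-\frac{\rho(t)-\rho_{0}(t)}{s}\right)_{+}dt\longrightarrow 0\qquad(s\to 0).
\end{equation}

Fix $\kappa_{1}\in(0,1]$ with $q(\kappa_{1})\leq p/4$, and let $b=d+2M+1$. By (\ref{eqq}), we can fix $\kappa_{0}\in(0,\kappa_{1})$ so small that
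\begin{equation}\label{eqtau}
\tau:=\frac{\kappa_{0}\kappa_{1}}{128b^{2}d^{2}}\leq p\qquad\text{and}\qquad q(\kappa_{0})\leq\frac{\tau}{4}.
\end{equation}
We take $c_{0}=\tau/6$. Until the end of Step 3, we assume only that the $\mu_{x}$ have mass $1$ and that $\|\mu_{x}-\mu\|\leq 3c_{0}=\tau/2$.

Define
\[\beta=\alpha_{\kappa_{0}}+\frac{p}{p+q(\kappa_{0})}r_{\kappa_{0}}^{+},\qquad\xi=r_{\kappa_{0}}-\frac{p}{p+q(\kappa_{0})}r_{\kappa_{0}}^{+}.\]
Then $\beta$ is a probability measure that gives mass $1-p$ to $[-M,M]+i\kappa_{0}$. The real measure $\xi$ has mass $0$ and norm $2q(\kappa_{0})\leq\tau/2$, and $\mu\equiv\beta+\xi$. Put
\[\alpha=\alpha_{\kappa_{1}},\qquad r=r_{\kappa_{1}}-\xi,\qquad\nu_{x}=\xi+(\mu_{x}-\mu)+\tau\mu_{x}\quad(x\neq o),\]
and put $\nu_{o}=\mu_{o}$. Then
\begin{equation}\label{eqone}
\beta\equiv\alpha+r,\qquad(1+\tau)\mu_{x}\equiv\beta+\nu_{x}\quad(x\neq o).
\end{equation}
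Here $\alpha$ is positive of mass $1-p$, and $r$ has mass $p$ and norm at most $2p$. For $x\neq o$, the measure $\nu_{x}$ has mass $\tau$ and norm at most $3\tau$.

\medskip
\noindent\emph{Step 2: polymers.} For $U\subset V$, let $U^{(j)}$ be the set of vertices at distance at most $j$ from $U$. The terms $j$-connected and $j$-component refer to the graph in which two vertices are joined when their distance is at most $j$. For $j=2,4$, that graph has degrees at most $d^{j}$.

Expand the product of the measures $\beta+\nu_{x}$ over $x\neq o$. This gives one term for each set $S\ni o$, with the factor $\nu_{x}$ at $x\in S$ and the factor $\beta$ elsewhere. Fix $S$, replace each $\beta$ by $\alpha+r$ and expand again. Let $R$ be the set of vertices at which $r$ is chosen, and let $U$ be the union of the $2$-components of $S\cup R$ that meet $S$.

The possible sets $U$ are the sets containing $S$ all of whose $2$-components meet $S$. Such a set $U$ arises from $R$ exactly when $R\cap U^{(2)}=U\setminus S$. For given $U$, we may therefore sum freely over the choices outside $U^{(2)}$, which restores the factors $\beta$ there. The same grouping, applied to the masses, shows that for every $S\subset V$,
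\begin{equation}\label{eqsumone}
\sum_{U}p^{|U\setminus S|}(1-p)^{|U^{(2)}\setminus U|}=1.
\end{equation}

A \emph{polymer} is a pair $\gamma=(S_{\gamma},U_{\gamma})$, where $U_{\gamma}$ is a nonempty $4$-connected set and $S_{\gamma}\subset U_{\gamma}$ meets every $2$-component of $U_{\gamma}$. Its \emph{support} is $\overline{\gamma}=U_{\gamma}^{(2)}$ and its \emph{shell} is $\partial\gamma=\overline{\gamma}\setminus U_{\gamma}$. It carries the measure
\[\nu_{\gamma}=\bigotimes_{x\in S_{\gamma}}\nu_{x}\otimes\bigotimes_{x\in U_{\gamma}\setminus S_{\gamma}}r\otimes\bigotimes_{x\in\partial\gamma}\alpha\]
on $\Hb^{\overline{\gamma}}$. If $o\notin\overline{\gamma}$, then $\nu_{\gamma}$ has positive mass
\[w_{\gamma}=\tau^{|S_{\gamma}|}p^{|U_{\gamma}\setminus S_{\gamma}|}(1-p)^{|\partial\gamma|},\]
and $\|\nu_{\gamma}\|\leq 3^{|U_{\gamma}|}w_{\gamma}$.

For $W\subset V\setminus\{o\}$, let $\mathcal{P}(W)$ be the set of families $\Gamma$ of polymers whose supports are pairwise disjoint and contained in $W$. The empty family is included. We write $\overline{\Gamma}$ for the union of the supports, $w_{\Gamma}=\prod_{\gamma\in\Gamma}w_{\gamma}$ and $\nu_{\Gamma}=\bigotimes_{\gamma\in\Gamma}\nu_{\gamma}$, and similarly for other objects attached to single polymers. By (\ref{eqsumone}),
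\[1\leq Z(W):=\sum_{\Gamma\in\mathcal{P}(W)}w_{\Gamma}\leq\sum_{S\subset W}\tau^{|S|}\leq(1+\tau)^{|V|-1}.\]

Splitting $U$ into its $4$-components identifies the pairs $(S,U)$ above with the families of polymers that have disjoint supports and contain a polymer $\gamma_{0}$ with $o\in S_{\gamma_{0}}$. Therefore, by (\ref{eqone}),
\begin{equation}\label{eqroot}
\int\frac{d\sigma(u)}{u+\zeta}=\sum_{\gamma_{0}:\,o\in S_{\gamma_{0}}}c_{\gamma_{0}}\int\Phi_{\gamma_{0}}(y,\zeta)\,d\nu_{\gamma_{0}}(y).
\end{equation}
Here, with $W=V\setminus\overline{\gamma_{0}}$, we have put $c_{\gamma_{0}}=Z(W)(1+\tau)^{1-|V|}\in(0,1]$ and
\[\Phi_{\gamma_{0}}(y,\zeta)=\frac{1}{Z(W)}\sum_{\Gamma\in\mathcal{P}(W)}\int F\,d\bigl(\delta_{y}\otimes\nu_{\Gamma}\otimes\beta^{W\setminus\overline{\Gamma}}\bigr),\qquad y\in\Hb^{\overline{\gamma_{0}}}.\]
Write $\nu_{\gamma_{0}}=\mu_{o}\otimes\nu_{\gamma_{0}}'$. There are at most $(4d^{4})^{k-1}2^{k-1}$ polymers $\gamma_{0}$ in (\ref{eqroot}) with $|U_{\gamma_{0}}|=k$, and each has $\|\nu_{\gamma_{0}}'\|\leq(3p)^{k-1}$. So
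\begin{equation}\label{eqrootsum}
\sum_{\gamma_{0}}\|\nu_{\gamma_{0}}'\|\leq\sum_{k\geq 1}(24d^{4}p)^{k-1}=\frac{64}{61}.
\end{equation}

\medskip
\noindent\emph{Step 3: the energy estimate.} Fix $\gamma_{0},y,\zeta$ and write $\Phi=\Phi_{\gamma_{0}}(y,\zeta)$. We prove that
\begin{equation}\label{eqkey}
(\im\zeta+\im y_{o})|\Phi|^{2}\leq-\im\Phi.
\end{equation}
In this step, all polymers have support in $W=V\setminus\overline{\gamma_{0}}$, and all points $z\in\Hb^{V}$ agree with $y$ on $\overline{\gamma_{0}}$. Put
\[m_{\gamma}=\frac{w_{\gamma}}{\|\nu_{\gamma}\|}|\nu_{\gamma}|,\qquad a_{\gamma}=\nu_{\gamma}-m_{\gamma}.\]
Then $m_{\gamma}$ is positive of mass $w_{\gamma}$, while $a_{\gamma}$ has mass $0$ and $|a_{\gamma}|\leq 4^{|U_{\gamma}|}m_{\gamma}$. Define a probability measure on pairs $(\Gamma,z)$ by
\[\mathbb{E}'g=\frac{1}{Z(W)}\sum_{\Gamma\in\mathcal{P}(W)}\int g(\Gamma,\cdot)\,d\bigl(\delta_{y}\otimes m_{\Gamma}\otimes\beta^{W\setminus\overline{\Gamma}}\bigr).\]

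Let $\phi_{\gamma}(z)=(1-p)^{-|\overline{\gamma}|}$ if $z_{x}\in[-M,M]+i\kappa_{0}$ for all $x\in\overline{\gamma}$, and let $\phi_{\gamma}(z)=0$ otherwise. Thus
\begin{equation}\label{eqphi}
\int\phi_{\gamma}\,d\beta^{\overline{\gamma}}=1.
\end{equation}
Let $\Pi_{\gamma}$ be the projection on $\mathbb{C}^{V}$ that sets the coordinates in $U_{\gamma}^{(1)}$ to zero. If $v$ is a vector indexed by a subset of $W$, let $z[v]$ be obtained from $z$ by replacing the corresponding coordinates by those of $v$. For $\Gamma\in\mathcal{P}(W)$, define the bounded $\mathbb{C}^{V}$-valued function
\begin{equation}\label{eqPsi}
\Psi(\Gamma,z)=\sum_{\Gamma'\in\mathcal{P}(W\setminus\overline{\Gamma})}\phi_{\Gamma'}(z)\,\Pi_{\Gamma'}\int\psi(z[v])\,da_{\Gamma'}(v).
\end{equation}
The projections do not change the coordinate $o$. In the term indexed by $\Gamma'$, the coordinates of $z$ in $\overline{\Gamma'}$ appear only in $\phi_{\Gamma'}(z)$. So (\ref{eqphi}) and $m_{\gamma}+a_{\gamma}=\nu_{\gamma}$ give
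\begin{equation}\label{eqmean}
\mathbb{E}'\,\Psi(\Gamma,z)_{o}=\Phi.
\end{equation}

Next we derive an equation for $\Psi$. For $v\in\Hb^{\overline{\gamma}}$, let
\[B_{\gamma}(z,v)=H(z)\Pi_{\gamma}-\Pi_{\gamma}H(z[v])=(A\Pi_{\gamma}-\Pi_{\gamma}A)+\Pi_{\gamma}(D_{z}-D_{z[v]}).\]
The commutator has nonzero entries only on edges between $U_{\gamma}^{(1)}\setminus U_{\gamma}$ and $U_{\gamma}^{(2)}\setminus U_{\gamma}^{(1)}$. The last term is diagonal and is supported on $U_{\gamma}^{(2)}\setminus U_{\gamma}^{(1)}$. Hence $B_{\gamma}$ is supported on $\partial\gamma\times\partial\gamma$. If $\phi_{\gamma}(z)\neq 0$, then for $m_{\gamma}$-almost every $v$,
\[\|B_{\gamma}(z,v)\|\leq d+2M+1=b.\]
Since the supports in a family $\Gamma'$ are disjoint, for $v\in\Hb^{\overline{\Gamma'}}$ we have
\[H(z)\Pi_{\Gamma'}=\Pi_{\Gamma'}H(z[v])+\sum_{\gamma\in\Gamma'}B_{\gamma}(z,v|_{\overline{\gamma}})\,\Pi_{\Gamma'\setminus\{\gamma\}}.\]
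Apply this to $\psi(z[v])$ and substitute into (\ref{eqPsi}). The first term on the right produces the constant vector $e_{o}$, whose integral against $a_{\Gamma'}$ vanishes unless $\Gamma'$ is empty. Grouping the other terms according to $\gamma$, we obtain
\begin{equation}\label{eqhier}
H(z)\Psi(\Gamma,z)=e_{o}+\sum_{\gamma}\phi_{\gamma}(z)\int B_{\gamma}(z,v)\Psi(\Gamma\cup\{\gamma\},z[v])\,da_{\gamma}(v),
\end{equation}
where the sum is over the polymers with $\overline{\gamma}\subset W\setminus\overline{\Gamma}$.

Let $\|\cdot\|_{\partial\gamma}$ denote the Euclidean norm of the restriction to $\partial\gamma$, and let
\[Q(\Gamma,z)=\sum_{x\in W}(\im z_{x})\,|\Psi(\Gamma,z)_{x}|^{2}.\]
Multiply (\ref{eqhier}) on the left by $\Psi(\Gamma,z)^{*}$ and take imaginary parts. The Hermitian matrix $A$ contributes nothing. Using $|a_{\gamma}|\leq 4^{|U_{\gamma}|}m_{\gamma}$ and the inequality $XY\leq X^{2}/(2\kappa_{1})+\kappa_{1}Y^{2}/2$, we get
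\begin{equation}\label{eqenergy}
(\im\zeta+\im y_{o})|\Psi(\Gamma,z)_{o}|^{2}+Q\leq-\im\Psi(\Gamma,z)_{o}+T_{1}+T_{2},
\end{equation}
where, with the same range of $\gamma$ as in (\ref{eqhier}),
\begin{align*}
T_{1}&=\frac{b^{2}}{2\kappa_{1}}\sum_{\gamma}16^{|U_{\gamma}|}w_{\gamma}\phi_{\gamma}(z)\|\Psi(\Gamma,z)\|_{\partial\gamma}^{2},\\
T_{2}&=\frac{\kappa_{1}}{2}\sum_{\gamma}\phi_{\gamma}(z)\int\|\Psi(\Gamma\cup\{\gamma\},z[v])\|_{\partial\gamma}^{2}\,dm_{\gamma}(v).
\end{align*}

We bound $T_{1}$ pointwise. If $|U_{\gamma}|=k$, then $w_{\gamma}\phi_{\gamma}(z)\leq 2^{k}\tau p^{k-1}$, because $S_{\gamma}$ is nonempty and $\tau\leq p\leq 1/2$. A vertex $x$ lies in the shell of at most $d^{2}(4d^{4})^{k-1}2^{k}$ such polymers. Hence
\[\sum_{\gamma:\,x\in\partial\gamma}16^{|U_{\gamma}|}w_{\gamma}\phi_{\gamma}(z)\leq 64d^{2}\tau\sum_{k\geq 1}(256d^{4}p)^{k-1}=128d^{2}\tau.\]
The left side vanishes unless $\im z_{x}=\kappa_{0}$. So by (\ref{eqtau}),
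\[T_{1}\leq\frac{64b^{2}d^{2}\tau}{\kappa_{0}\kappa_{1}}\,Q=\frac{Q}{2}.\]

We bound $T_{2}$ in the mean. In the term of $\mathbb{E}'T_{2}$ indexed by $\Gamma$ and $\gamma$, integrate out the coordinates of $z$ in $\overline{\gamma}$ using (\ref{eqphi}). What remains is an integral against the measure that $\mathbb{E}'$ assigns to the family $\Gamma\cup\{\gamma\}$. Under $\mathbb{E}'$, the shells of the polymers in the family are disjoint, and $\im z_{x}=\kappa_{1}$ on them. Therefore
\[\mathbb{E}'T_{2}=\frac{\kappa_{1}}{2}\,\mathbb{E}'\sum_{\gamma\in\Gamma}\|\Psi(\Gamma,z)\|_{\partial\gamma}^{2}\leq\frac{1}{2}\,\mathbb{E}'Q.\]

Now take the mean of (\ref{eqenergy}). Since $\Psi$ is bounded and $\im z_{x}\leq 1$ on $W$ almost surely, $\mathbb{E}'Q$ is finite and can be cancelled. Together with (\ref{eqmean}) and Jensen's inequality, this gives (\ref{eqkey}).

\medskip
\noindent\emph{Step 4: conclusion.} Suppose now that $\|\mu_{x}-\mu\|\leq c_{0}$. For complex $w$ with $|w|\leq 2$, the measures $\re\mu_{x}+w\im\mu_{x}$ have mass $1$ and are within $3c_{0}$ of $\mu$. Let $\Phi^{w}=\Phi_{\gamma_{0}}^{w}(y,\zeta)$ be the corresponding function from Step 2. It is a polynomial in $w$, and $\im\Phi^{w}\leq 0$ by (\ref{eqkey}). The Borel--Carath\'eodory inequality gives $|\Phi^{\pm i}-\Phi^{0}|\leq 2|\im\Phi^{0}|$, so
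\[\bigl|\overline{\Phi^{-i}}-\Phi^{i}\bigr|\leq 6|\im\Phi^{0}|.\]
The value $w=i$ gives the original measures. The value $w=-i$ replaces $\sigma$ and $\nu_{\gamma_{0}}$ by their complex conjugates and leaves $c_{\gamma_{0}}$ unchanged. Subtract (\ref{eqroot}) for $w=i$ from the conjugate of (\ref{eqroot}) for $w=-i$. For $\zeta=-E+i\eta$, the left side becomes $2\pi i(P_{\eta}*\sigma)(E)$. Thus
\begin{equation}\label{eqpoisson}
|(P_{\eta}*\sigma)(E)|\leq\frac{3}{\pi}\sum_{\gamma_{0}}\int\bigl|\im\Phi_{\gamma_{0}}^{0}(y,-E+i\eta)\bigr|\,d\bigl(|\mu_{o}|\otimes|\nu_{\gamma_{0}}'|\bigr)(y).
\end{equation}

Suppose that $g$ is holomorphic in the upper half plane, with $\im g\leq 0$ and $|g(\zeta)|\leq 1/\im\zeta$. By the Nevanlinna representation, the integral of $|\im g|$ over each horizontal line is at most $\pi$. By (\ref{eqkey}), this applies to $\Phi^{0}$ as a function of $\zeta$. Integrating (\ref{eqpoisson}) in $E$ and using (\ref{eqrootsum}), we get
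\[\|P_{\eta}*\sigma\|_{L^{1}}\leq 3\cdot\tfrac{64}{61}(1+c_{0})\leq 4.\]
By (\ref{eqkey}), it also applies to $\Phi^{0}$ as a function of $y_{o}$, and Fatou's lemma extends the bound to the real line. Integrating first over $y_{o}$ in (\ref{eqpoisson}), we get $|P_{\eta}*\sigma|\leq 4\|\mu_{o}\|_{\infty}$. Letting $\eta\to 0$ proves both assertions.
\end{proof}

\begin{example}\label{example1}
Let $\lambda,\theta>0$, let $G$ have $n$ vertices and degrees at most $d$, and let $h$ be any Borel function with $|h|\leq 1$. With $g$ a standard Gaussian vector, define a function of Bernoulli variables by
\[f(\epsilon)=\frac{1}{n}\,\mathbb{E}_{g}\operatorname{Tr}h(\lambda D_{\epsilon}+\theta D_{g}-\Delta),\qquad\epsilon\in\{-1,1\}^{n},\]
and extend $f$ to a multilinear polynomial on $\mathbb{C}^{n}$. Its Fourier coefficients need not be nonnegative, as they are in the main theorem of \cite{Boedihardjo}. Theorem \ref{thm1} provides a substitute. There exists $c_{0}>0$, depending only on $d$ and $\theta$, such that
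\[|f(u+w)|\leq 4\qquad\text{whenever }u\in[-1,1]^{n}\text{ and }\max_{x}|w_{x}|\leq c_{0}.\]
By multilinearity, it is enough to consider $u=\epsilon\in\{-1,1\}^{n}$. Take $A=\lambda D_{\epsilon}-\Delta$, let $\mu$ be the centered Gaussian law of variance $\theta^{2}$, and take $\mu_{x}=\mu+\frac{w_{x}}{2}(\mu_{x}'-\mu_{x}'')$. Here $\mu_{x}'$ and $\mu_{x}''$ are the translates of $\mu$ by $\lambda(1-\epsilon_{x})$ and $\lambda(-1-\epsilon_{x})$. Then $f(\epsilon+w)$ is the average over $o$ of $\int h\,d\sigma$.
\end{example}

We now pass from analyticity to a local formula, by the interpolation method of Barvinok \cite{Barvinok} and of Patel and Regts \cite{PR}. Fix $A$, $o$ and $\mu$. For $o\in K\subset V$, let $A_{K}$ be the principal submatrix of $A$ indexed by $K$. Let $\sigma_{K}$ be the expected spectral measure at $e_{o}$ of $A_{K}$ plus an i.i.d.~potential with law $\mu$, and put
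\[\omega_{K}=\sum_{J:\,o\in J\subset K}(-1)^{|K\setminus J|}\sigma_{J}.\]
Since $\sigma_{J}$ depends only on the component of $o$ in $J$, we have $\omega_{K}=0$ unless $K$ is connected. When $A=-\Delta$, the measure $\mathcal{N}_{G}$ is the average of $\sigma_{V}$ over $o\in V$.

\begin{theorem}\label{thm2}
Let $\mu$ be $d$-admissible. There exist $C,c>0$ and rational numbers $b_{k,l}$, for $1\leq l\leq k$, all depending only on $d$ and $\mu$, such that $|b_{k,l}|\leq C^{k}$ and the following holds. If $A$ is adapted to a finite graph with vertex set $V$ and degrees at most $d$, then for all $o\in V$ and $k\in\mathbb{N}$,
\begin{equation}\label{eqlocal}
\Biggl\|\sigma_{V}-\sum_{\substack{K\ni o\ \mathrm{connected}\\|K|\leq k}}b_{k,|K|}\,\omega_{K}\Biggr\|\leq Ce^{-ck}.
\end{equation}
Moreover, the norm $\|\cdot\|_{\infty}$ of the same difference is at most $Ce^{-ck}\|\mu\|_{\infty}$.
\end{theorem}

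\begin{proof}
All sets in this proof contain $o$. For $s\in\mathbb{C}$, put
\[\Sigma_{K}(s)=\sum_{J\subset K}s^{|J|-1}\omega_{J}=\sum_{J\subset K}s^{|J|-1}(1-s)^{|K\setminus J|}\sigma_{J}.\]
Then $\Sigma_{V}(1)=\sigma_{V}$. We bound $\Sigma_{V}$ near $[0,1]$.

Let $|s-1|\leq c_{0}/2$. Apply Theorem \ref{thm1} to $A_{K}$, with $\mu_{o}=\mu$ and $\mu_{x}=s\mu+(1-s)\delta_{T}$ for $x\neq o$. By the Schur complement formula, letting $T\to\infty$ deletes the vertices with potential $T$. So the resulting measures converge weakly to $\Sigma_{K}(s)$, and $\|\Sigma_{K}(s)\|\leq 4$. For $0\leq u\leq 1$,
\[\Sigma_{V}(us)=\sum_{K\subset V}u^{|K|-1}(1-u)^{|V\setminus K|}\Sigma_{K}(s)\]
is a convex combination, so $\|\Sigma_{V}(us)\|\leq 4$. For $|s|\leq 1/(16d)$, counting connected sets and using $\|\omega_{J}\|\leq 2^{|J|-1}$ gives
\[\|\Sigma_{V}(s)\|\leq\sum_{l\geq 1}(8d|s|)^{l-1}\leq 2.\]
Hence $\|\Sigma_{V}\|\leq 4$ on an open ellipse $\Omega\supset[0,1]$, symmetric about the real axis, that depends only on $d$ and $\mu$. Using the second assertion of Theorem \ref{thm1}, the same argument gives $\|\Sigma_{V}\|_{\infty}\leq 8\|\mu\|_{\infty}$ on $\Omega$.

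There exist $R>1$ and a polynomial $\varphi$ with rational coefficients such that $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(w)\in\Omega$ for $|w|\leq R$. To see this, take the Riemann map of the unit disc onto $\Omega$ that fixes $0$ and has positive derivative there. Rescale its variable so that $1$ is sent to $1$, truncate its Taylor series, and perturb the coefficients slightly.

By Cauchy's estimate, the coefficient of $w^{j}$ in $\Sigma_{V}(\varphi(w))$ has norm at most $4R^{-j}$. So $\sigma_{V}$ differs from the sum of the coefficients with $j<k$ by at most $4R^{-k}/(1-R^{-1})$. The same holds for $\|\cdot\|_{\infty}$, with $8\|\mu\|_{\infty}$ in place of $4$. That sum equals $\sum_{K}b_{k,|K|}\omega_{K}$, where $b_{k,l}$ is the sum of the coefficients of $1,w,\ldots,w^{k-1}$ in $\varphi(w)^{l-1}$. Since $\varphi(0)=0$, we have $b_{k,l}=0$ for $l>k$. Finally, $|b_{k,l}|$ is at most the $(l-1)$th power of the sum of the absolute values of the coefficients of $\varphi$.
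\end{proof}

\begin{example}\label{example2}
Let $A=-\Delta$ on an infinite connected graph with degrees at most $d$, and let $\mu$ be $d$-admissible. As finite sets $K$ increase to $V$, the measures $\sigma_{K}$ converge weakly to $\sigma_{V}$, by strong resolvent convergence. So Theorem \ref{thm2} holds for this graph too.

The sum in (\ref{eqlocal}) depends only on the restriction of $A$ to the ball of radius $k$ around $o$. Let $\mathcal{N}_{L}$ be the expected eigenvalue distribution for the Cayley graph of $(\mathbb{Z}/L\mathbb{Z})^{m}$, and let $\mathcal{N}_{\infty}$ be the density of states measure for $\mathbb{Z}^{m}$. For every $2m$-admissible law, we obtain
\[\|\mathcal{N}_{L}-\mathcal{N}_{\infty}\|\leq Ce^{-cL},\]
where $C,c>0$ depend only on $m$ and $\mu$. Likewise, for every $d$-admissible law, the expected eigenvalue distribution of a $d$-regular graph of girth $g$ is within $Ce^{-cg}$ of the density of states measure of the $d$-regular tree. If $\mu$ has a bounded density, both statements also hold for the densities in $L^{\infty}$. For such laws, this gives the exponential comparison of \cite{Kaminaga} without large disorder and without analyticity.
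\end{example}

\begin{remark}\label{rem2}
If $\mu$ is uniform on $\{-\lambda,\lambda\}$, then $\mathcal{N}_{L}$ has finite support, whereas $\mathcal{N}_{\infty}$ has no atoms \cite{DelyonSouillard}. So $\|\mathcal{N}_{L}-\mathcal{N}_{\infty}\|=2$ for every $L$, and the conclusions of Theorems \ref{thm1} and \ref{thm2} both fail for this law.
\end{remark}

Theorem \ref{thm2} reduces the estimation of $\mathcal{N}_{G}$ to polynomially many integrals in dimension $O(\log(1/\delta))$. A product grid would need quasipolynomial time to evaluate them. We use a sparse grid \cite{Smolyak} of Cauchy laws instead.

\begin{theorem}\label{thm3}
Fix $d\in\mathbb{N}$ and a law $\mu$ with a strictly positive density $\rho$. Assume that for some $a\in(0,1]$, the function $\rho$ is uniformly H\"older continuous of order $a$ and $\int|t|^{a}\rho(t)\,dt<\infty$. Assume also that for rational $t$, one can compute $\rho(t)$ up to $1/N$ in time polynomial in $N$ and the bit length of $t$. Then there is a deterministic algorithm which, given a graph $G$ with $n$ vertices and degrees at most $d$, and given $\delta\in(0,1/2)$, finds a step function $\varrho$ with
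\[\|\mathcal{N}_{G}-\varrho(E)\,dE\|\leq\delta\]
in time polynomial in $n$ and $1/\delta$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $d$ and $\mu$. Take $A=-\Delta$. It suffices to approximate $\sigma_{V}$ for each $o\in V$ and then average. Choose $k=O(\log(1/\delta))$ so that the error in (\ref{eqlocal}) is at most $\delta/2$. The sum in (\ref{eqlocal}) is a combination of $e^{O(k)}$ measures $\sigma_{J}$ with $|J|\leq k$, and its coefficients have size $e^{O(k)}$. The sets can be listed by embedding plane trees, and the coefficients are computed from the fixed polynomial $\varphi$. So it remains to approximate one such $\sigma_{J}$ up to $\delta_{1}=\delta^{O(1)}$ in time $\delta^{-O(1)}$.

First we approximate $\mu$. For $|t|\leq 1\leq T$, the assumptions give
\[\|\rho(\cdot+t)-\rho\|_{L^{1}}\leq C(T|t|^{a}+T^{-a}).\]
Optimizing in $T$ and integrating against $P_{s}$, we get $\|P_{s}*\rho-\rho\|_{L^{1}}\leq Cs^{c}$ for $0<s\leq 1$. Replace $\rho$ by a rational step function of mesh $u$ supported on $[-T,T]$. This can be done with $L^{1}$ error $O(Tu^{a}+T^{-a})$. When that error is at most $1$, moving the mass of each step to its left endpoint changes the convolution with $P_{s}$ by $O(u/s)$ in $L^{1}$.

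Take $s$, $1/T$ and $u$ to be suitable fixed powers of $2^{-j-1}$. For each $j\geq 0$, we obtain in time $e^{O(j+1)}$ a measure $\mu^{(j)}$ with $\|\mu-\mu^{(j)}\|\leq 4^{-j}$. It is a combination of $e^{O(j+1)}$ Cauchy laws. Their coefficients and centers are rational and of size $e^{O(j+1)}$, and their widths are rational and lie between $e^{-O(j+1)}$ and $1$.

Put $\pi_{0}=\mu^{(0)}$ and $\pi_{j}=\mu^{(j)}-\mu^{(j-1)}$ for $j\geq 1$, so that $\|\pi_{j}\|\leq 5\cdot 4^{-j}$. In the expansion
\[\bigotimes_{x\in J}\mu=\sum_{(j_{x})_{x\in J}}\ \bigotimes_{x\in J}\pi_{j_{x}},\]
the terms with $\sum_{x}j_{x}>\ell$ have total norm at most
\[2^{-\ell}\Bigl(\sum_{j\geq 0}2^{j}\|\pi_{j}\|\Bigr)^{|J|}\leq 2^{-\ell}10^{k}.\]
This is at most $\delta_{1}/2$ for some $\ell=O(\log(1/\delta))$. There are at most $2^{\ell+k}$ remaining terms. Together they form a combination of $\delta^{-O(1)}$ products of Cauchy laws, whose coefficients, centers and inverse widths all have size $\delta^{-O(1)}$.

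Consider one such product, with center $\re z_{x}$ and width $\im z_{x}$ at $x\in J$. By the Poisson formula, its expected spectral measure at $e_{o}$ has density
\[E\mapsto-\frac{1}{\pi}\im\bigl[(A_{J}+D_{z}-EI)^{-1}\bigr]_{oo}.\]
This function has Lipschitz constant at most $(\min_{x}\im z_{x})^{-2}$. Since the widths are at most $1$, it is bounded by $(|E|-\|A_{J}+D_{z}\|)^{-2}$ when $|E|>\|A_{J}+D_{z}\|$. So its values on a grid of $\delta^{-O(1)}$ rational points determine it in $L^{1}$ up to any prescribed fixed power of $\delta$. Each value is found by solving a linear system of size at most $k$. We use a common grid for all the products, round the values and add the resulting step functions.
\end{proof}

\begin{example}\label{example3}
Fix $d\in\mathbb{N}$ and rational $\lambda,\theta>0$. The law of $\lambda\epsilon+\theta g$, where $\epsilon$ is a uniform sign and $g$ is an independent standard Gaussian, satisfies the assumptions of Theorem \ref{thm3}. So for every graph with degrees at most $d$, one deterministic computation of cost polynomial in $n$ and $1/\delta$ produces a step function $\varrho$ such that the function $f$ of Example \ref{example1} satisfies
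\[\Bigl|\mathbb{E}f-\int h(E)\varrho(E)\,dE\Bigr|\leq\delta\]
simultaneously for all Borel functions $h$ with $|h|\leq 1$. This includes the indicator of every interval inside the spectrum.
\end{example}

\end{document}
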